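\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Harm}{\mathsf{Harm}}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\Short}{\mathsf{Short}}

\title{The Price of Miscalibration in General Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rothblum and Yona proposed acting on a miscalibrated predictor so as to minimize worst-case regret, and solved this problem for thresholds on a binary outcome. What does miscalibration cost when there are many actions and many outcomes?

We determine this price for every payoff table, in the worst case over the costs of the actions, for predictors within distance $\alpha$ of calibration. Let $d_\gamma$ be the fat-shattering dimension of the payoffs, normalized to unit range. The minimax regret against the best relabeling of one's actions in hindsight is $\max_\gamma\min\{\gamma,\sqrt{\alpha\gamma d_\gamma}\}$. The minimax harm, measured against the best fixed action, is $\max_\gamma\min\{\gamma,\sqrt{\alpha\gamma^2d_\gamma}\}$. Both formulas hold up to powers of $\log(1/\alpha)$, with no further dependence on the number of actions or outcomes. They agree for binary outcomes but can differ polynomially in general: for linear payoffs in high dimension they give $\alpha^{1/3}$ and $\alpha^{1/2}$. We also derive an exactly optimal rule for treatment decisions, and show that a family of problems with fixed costs tolerates miscalibration if and only if it is learnable.
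\end{abstract}

\section{Introduction}

A probabilistic prediction usually matters because of the action it leads to. A hospital uses a predicted distribution over diagnoses to select a course of care, and a retailer uses predicted demand to select an inventory. The \emph{payoff} of an action depends on the outcome. Its \emph{cost} is paid regardless, and varies from one user of the prediction to another. If the predictor is calibrated, each user should maximize expected utility as though the prediction were true. Real predictors are calibrated only approximately.

Rothblum and Yona \cite{RY} proposed a distribution-free response: fix the anticipated miscalibration $\alpha$, and use the rule with the smallest worst-case regret. For a binary outcome and a choice between treating and not treating, they found the optimal threshold in closed form. Their work raises a general question. \emph{Which features of a decision problem determine how much miscalibration costs it?}

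\subsection{Acting on predictions that are close to calibrated}

The answer depends on how miscalibration is measured. If the expected calibration error (ECE) is at most $\alpha$, best-responding has regret $O(\alpha)$ in every bounded problem. But ECE is discontinuous in the predictions, and even for binary outcomes it cannot be estimated from finitely many samples without further assumptions. We use the weaker \emph{distance to calibration} \cite{BGHN}, which asks only that some calibrated predictor be nearby.

To see the difficulty, let the outcome be a fair coin. Suppose the predictor reports $1/2-\alpha$ whenever the outcome is $1$, and $1/2+\alpha$ otherwise. It is within $\alpha$ of a calibrated constant, yet thresholding it at $1/2$ is always wrong. The decision-maker must hedge. For binary outcomes, adding noise limits the damage to $O(\sqrt\alpha)$, which is optimal \cite{HWY}. With many outcomes, a small error can point in a different direction for each outcome, and the right hedge depends on the payoffs.

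We prove the following.

\textbf{(1) The price of miscalibration for every payoff table.} Theorem~\ref{thm:main} determines the minimax regret, up to logarithmic factors and in the worst case over costs, from the fat-shattering dimension of the payoffs. The formula reveals an interaction between small and large stakes. To get many small choices right, a rule must be sensitive to the prediction. Its action then reveals errors in the prediction, and in hindsight this information could have been used on the largest stakes in the problem.

\textbf{(2) Avoiding harm is polynomially cheaper than avoiding regret.} The same theorem determines the minimax \emph{harm}, the loss relative to ignoring the predictor. If $d_\gamma\asymp\gamma^{-\beta}$, then up to logarithms the regret is $\alpha^{1/\max\{2,\beta+1\}}$ and the harm is $\alpha^{1/\max\{2,\beta\}}$. Thus the square-root law for binary outcomes persists up to $\beta=1$ for regret and up to $\beta=2$ for harm, and no further.

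\textbf{(3) Fixed costs.} For treatment decisions we find the exactly optimal rule against a nearby calibrated predictor (Theorem~\ref{thm:treat}). For arbitrary problems with fixed costs, we show that the price vanishes with $\alpha$ exactly when the problem is learnable from samples (Proposition~\ref{prop:learn}).

\textbf{Subgroups.} Our rules do not use the distribution of individuals. Their guarantees therefore hold simultaneously in every subgroup on which the predictor is within $\alpha$ of calibration.

\textbf{Organization.} Sections~\ref{sec:prelim} and~\ref{sec:bench} define the model and the benchmarks. Section~\ref{sec:treat} solves the treatment problem. Section~\ref{sec:main} states the main theorem and outlines its proof. Related work and open questions are in Sections~\ref{sec:related} and~\ref{sec:discuss}. The appendix contains all proofs.

\section{Preliminaries}\label{sec:prelim}

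A decision problem consists of finite sets $A$ of actions and $Y$ of outcomes, and a utility $u:A\times Y\to\mathbb R$. For a distribution $q\in\Delta(Y)$, write $u(a,q)=\E_{y\sim q}u(a,y)$ and $V(q)=\max_a u(a,q)$. We write $\TV$ for total variation distance and $e_y$ for the point mass at $y$.

\textbf{Predictors and rules.} A predictor and a population together give a joint distribution of a prediction $p\in\Delta(Y)$ and an outcome $y$. We take all such distributions to be finitely supported. A \emph{rule} is a map $\pi:\Delta(Y)\to\Delta(A)$. The action is drawn from $\pi(p)$ using fresh randomness.

\subsection{Distance to calibration}

\begin{definition}[$\alpha$-miscalibration]
The pair $(p,y)$ is \emph{$\alpha$-miscalibrated} if it extends to a triple $(p,q,y)$ such that the law of $y$ given $q$ is $q$, and $\E\,\TV(p,q)\le\alpha$.
\end{definition}

For binary outcomes this is the lower distance to calibration of \cite{BGHN}, which is within constant factors of the smooth calibration error. An ECE of at most $\alpha$ implies $\alpha$-miscalibration: take $q$ to be the law of $y$ given $p$.

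\subsection{Payoffs, costs and dimension}

A \emph{cost structure} is a vector $c\in\mathbb R^A$. It turns the payoff table $u$ into the problem $u_c(a,y)=u(a,y)-c(a)$. To describe the payoffs independently of the costs, fix any reference outcome $y_0$ and put
\[
v(a,y)=u(a,y)-u(a,y_0),\qquad \sigma=\max_{a,b,y}\big(v(a,y)-v(b,y)\big).
\]

\begin{definition}[Fat-shattering dimension]
Outcomes $y_1,\dots,y_d$ are \emph{$\gamma$-shattered} if there are levels $\theta_1,\dots,\theta_d$ such that, for each $s\in\{\pm1\}^d$, some action $a$ has $s_i(v(a,y_i)-\theta_i)\ge\gamma$ for all $i$. We write $d_\gamma$ for the largest such $d$.
\end{definition}

Thus $d_\gamma$ counts the independent choices with stakes at least $\gamma$, and $\sigma$ is the largest stake.

\section{Harm, Regret and Shortfall}\label{sec:bench}

Rothblum and Yona consider two benchmarks. Clinical harm compares a rule with the best constant action, and regret compares it with the best threshold in hindsight. Under distance to calibration, no rule can compete with arbitrary hindsight functions of $p$, since the low-order digits of $p$ may encode the outcome (see \cite{GSTT}). As in \cite{BHNU}, we use swap regret, which permits any hindsight revision of the actions taken. With $a\sim\pi(p)$, define
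\begin{align*}
\mathtt{harm}&=\max_{b\in A}\E[u(b,y)-u(a,y)],\\
\mathtt{regret}&=\max_{\phi:A\to A}\E[u(\phi(a),y)-u(a,y)],\\
\mathtt{shortfall}&=\E[V(q)-u(a,y)].
\end{align*}
The shortfall compares the rule with best-responding to the nearby calibrated predictor, as in \cite{HWY}. The \emph{worst case} of each quantity is its supremum over all $\alpha$-miscalibrated triples. We write $\Harm(\alpha;u)$, $\Reg(\alpha;u)$ and $\Short(\alpha;u)$ for the infima of these worst cases over all rules. Constant maps $\phi$ show that harm never exceeds regret.

\begin{lemma}[Harm and shortfall are equivalent]\label{lem:equiv}
For every rule and every $\alpha>0$, the worst-case shortfall is at least the worst-case harm and at most twice the worst-case harm.
\end{lemma}

See Appendix~\ref{app:equiv} for the proof.

\section{Treatment decisions revisited}\label{sec:treat}

Let $Y=\{0,1\}$, and identify a prediction with the probability of $1$. Treating has utility $y-t$ and not treating has utility $0$. Up to scale this is the Net Benefit with therapeutic threshold $t$. By symmetry, assume $t\le1/2$.

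\begin{theorem}[The optimal treatment rule]\label{thm:treat}
Let $0<\alpha\le t\le 1/2$, and set $x_-=\min\{t,\sqrt{(1-t)\alpha}\}$ and $x_+=(1-t)\alpha/x_-$. Then
\[
\Short(\alpha;u)=\frac{x_-x_+}{x_-+x_+}.
\]
An optimal rule treats with probability $1-L(t+2x_+-p)$, truncated to $[0,1]$, where $L=x_-/(x_-+x_+)^2$.
\end{theorem}

See Appendix~\ref{app:treat} for the proof. The price is of order $\min\{t,\sqrt\alpha\}$. When $t\ll\sqrt\alpha$, the rule treats almost everyone. This is the conservatism found in \cite{RY}, but it now begins at thresholds of order $\sqrt\alpha$ rather than $\alpha$.

\section{The price of miscalibration}\label{sec:main}

For a general payoff table, define
\[
R(\alpha)=\max_{\gamma>0}\min\Big\{\gamma,\sqrt{\alpha\,\sigma\gamma\,d_\gamma}\Big\},
\qquad
H(\alpha)=\max_{\gamma>0}\min\Big\{\gamma,\sqrt{\alpha\,\gamma^2d_\gamma}\Big\}.
\]

\begin{theorem}[The price of miscalibration]\label{thm:main}
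There is a universal constant $C$ such that, for every payoff table $u$ and every $\alpha\in(0,1/2]$, with $\ell=\ln(e/\alpha)$,
\begin{align*}
\frac{R(\alpha)}{C\ell^2}\ &\le\ \sup_{c}\Reg(\alpha;u_c)\ \le\ C\ell^4R(\alpha),\\
\frac{H(\alpha)}{8}\ &\le\ \sup_{c}\Harm(\alpha;u_c)\ \le\ C\ell^{5/2}H(\alpha).
\end{align*}
\end{theorem}

The table evaluates the formulas in several cases. It assumes $\sigma\asymp1$ and payoffs that vanish at $y_0$. Constants are omitted, entries are capped at $1$, and infinite examples stand for sufficiently fine discretizations.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Payoffs & $d_\gamma$ & $R(\alpha)$ & $H(\alpha)$\\
\hline
Binary outcome & $1$ & $\sqrt\alpha$ & $\sqrt\alpha$\\
$0/1$-valued, VC dimension $d$ & $d$ & $\sqrt{\alpha d}$ & $\sqrt{\alpha d}$\\
$\langle a,y\rangle$ on the unit ball of $\mathbb R^N$ & $\min\{N,\gamma^{-2}\}$ & $\min\{N^{1/4}\sqrt\alpha,\alpha^{1/3}\}$ & $\sqrt\alpha$\\
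Lipschitz on $[0,1]^\beta$, fixed $\beta$ & $\gamma^{-\beta}$ & $\alpha^{1/(\beta+1)}$ & $\alpha^{1/\max\{2,\beta\}}$\\
\hline
\end{tabular}
\end{center}

The proof is in Appendix~\ref{app:main}. It has four ingredients.
\begin{enumerate}
\item \emph{Harm, lower bound.} An empirical distribution is calibrated for a random member of its own sample. Resampling that member moves the prediction only slightly, yet makes it independent of the outcome.
\item \emph{Regret, lower bound.} We isolate many choices whose stakes are all close to $\gamma$. Any accurate rule is sensitive to one of them. The predictor uses that choice to signal an outcome with stakes of order $\sigma$.
\item \emph{Regret, upper bound.} The rule narrows down the actions from coarse scales to fine ones. The whole distribution of its action is Lipschitz in $p$, so little can be signaled.
\item \emph{Harm, upper bound.} By the second item, that kind of stability is too expensive here. Instead, the rule samples outcomes from $p$ and reweights them by playing a double-or-nothing game optimally. The value of the game has small second differences in each single weight. We show that this forces small \emph{mixed} differences, which gives a Lipschitz lower bound on the rule's utility at every outcome.
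\end{enumerate}

\textbf{Fixed costs.} The upper bounds hold for each cost structure, but a particular one can be easier, as Theorem~\ref{thm:treat} shows. For fixed costs we have a coarser characterization. Let $\varepsilon(m)$ be the minimax value of $V(\mu)-\E\,u(\hat a,\mu)$, where a randomized learner chooses $\hat a$ from $m$ independent samples of an unknown $\mu\in\Delta(Y)$.

\begin{proposition}\label{prop:learn}
If $u$ takes values in $[0,1]$, then for all $m,n\ge1$,
\[
\varepsilon(n)/2\le\Harm(1/n;u)\le\Reg(1/n;u)\le\varepsilon(m)+2m/n.
\]
\end{proposition}

See Appendix~\ref{app:learn} for the proof. Hence the price tends to zero uniformly over a family of problems if and only if the family is uniformly learnable.

\section{Further Related Work}\label{sec:related}

\textbf{Calibration and decisions.} The minimax formulation and the distinction between harm and regret come from \cite{RY}. For binary outcomes, Hartline, Wu and Yang \cite{HWY} proved the tight rate $\sqrt\alpha$ under distance to calibration. Gopalan et al.\ \cite{GSTT} extended their guarantee to richer benchmarks. Bairaktari et al.\ \cite{BHNU} study swap regret with task-dependent response rules, also for binary outcomes. Kiyani et al.\ \cite{KHPR} allow high-dimensional outcomes and maximize worst-case utility subject to moment conditions. We know of no earlier characterization of the price of distance to calibration for arbitrary payoffs.

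\textbf{Stability and poisoning.} An error in $p$ that depends on the outcome resembles a poisoning attack aimed at one test point. For binary classification with VC dimension $d$, Dagan and Feldman \cite{DF} obtained near-optimal stability by running the exponential mechanism on a cover built from a subsample. Chornomaz et al.\ \cite{CKMW} proved the rate $\widetilde\Theta(\sqrt{d\eta})$ under an $\eta$-fraction of targeted poison. For $0/1$ payoffs our upper bounds are essentially theirs, and our regret rule is a multiscale version of this construction. The gap between $R$ and $H$ appears only for real-valued payoffs. Proposition~\ref{prop:learn} adapts the equivalence of stability and learnability from \cite{SSSS}.

\textbf{Techniques.} Chained exponential weights go back to \cite{CL}, and chaining for martingales with a quadratic offset appears in \cite{RS}. Using the value of a martingale game as a potential is Burkholder's method \cite{Bur}. The dyadic summation in Lemma~\ref{lem:mixed} follows the classical proof that Zygmund functions are log-Lipschitz.

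\section{Discussion}\label{sec:discuss}

One combinatorial parameter governs both benchmarks, through two different formulas. Several questions remain. We have not optimized the logarithms, and do not know whether any are needed. For a general problem with fixed costs, Proposition~\ref{prop:learn} leaves a polynomial gap. Our harm rule is defined by an exponentially large game, and an efficient substitute would be useful. Finally, we take the bound $\alpha$ as given. Certifying it when there are many outcomes is a separate problem.

\appendix

\section{Proof of Lemma \ref{lem:equiv}}\label{app:equiv}

For every action $b$, calibration gives $\E\,u(b,y)=\E\,u(b,q)\le\E V(q)$. So harm is at most shortfall, with equality when $q$ is constant.

Let $h\ge0$ be the worst-case harm of the rule, and fix an $\alpha$-miscalibrated triple. Conditioned on $q=q_0$, let $\alpha(q_0)$ be the expected distance and $r(q_0)$ the shortfall. In this conditional distribution, consider the predictor that reports $p$ with probability $\vartheta=\alpha/(\alpha+\alpha(q_0))$ and $q_0$ otherwise, using an independent coin. It is $\alpha$-miscalibrated. Reporting $q_0$ gives nonnegative shortfall, so its harm is at least $\vartheta r(q_0)$. Hence $r(q_0)\le(1+\alpha(q_0)/\alpha)h$. Averaging over $q_0$ bounds the shortfall by $2h$. \qed

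\section{Proof of Theorem \ref{thm:treat}}\label{app:treat}

Note that $x_-\le x_+\le1-t$, and that either $x_-=x_+$ or $x_-=t$.

\textbf{Upper bound.} The treatment probability $\pi$ is $L$-Lipschitz and $|y-t|\le1-t$. So the shortfall is at most
\[
\E\big[(q-t)_+-\pi(q)(q-t)\big]+L(1-t)\alpha .
\]
For $q=t+x$ with $x\ge0$, the bracket is at most $Lx(2x_+-x)_+\le Lx_+^2$. For $q=t-x$ with $0\le x\le t$, it is at most the positive part of
\[
x\big(1-L(2x_++x)\big)=Lx_+^2-L(x-x_-)(x-x_+^2/x_-).
\]
The last product is nonnegative, both when $x_-=x_+$ and when $x_-=t$. The shortfall is therefore at most $Lx_+^2+Lx_-x_+=x_-x_+/(x_-+x_+)$.

\textbf{Lower bound.} Let the calibrated $q$ equal $t+x_+$ with probability $w=x_-/(x_-+x_+)$, and $t-x_-$ otherwise. Then $\E y=t$ and $\E V(q)=wx_+$. Report $p=q$, except on a sub-event of $\{q=t+x_+,\,y=1\}$ of probability $wx_+/(1-t)$, where we report $t-x_-$. Such a sub-event exists because $x_+\le1-t$. The expected distance is $x_-x_+/(1-t)=\alpha$. The mean of $y-t$ is zero on the event $p=t+x_+$, and hence also on its complement. So every rule earns $0$, and its shortfall is $wx_+$. \qed

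\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Subtracting a function of $y$ from the utility changes neither the benchmarks nor $d_\gamma$. If $\sigma=0$, one action is always best and there is nothing to prove. Otherwise, after absorbing $u(a,y_0)$ into the costs and rescaling, we may assume
\[
\sigma=1,\qquad 0\le v\le1,\qquad v(\cdot,y_0)=0,\qquad u_c=v-c.
\]
Then $d_{1/2}\ge1$, and $d_\gamma=0$ for $\gamma>1/2$. Consequently $\sqrt\alpha/2\le H(\alpha)\le1/2$ and $\sqrt{\alpha/2}\le R(\alpha)\le1/2$. For the upper bounds we may also assume $0\le c\le1$: shift $c$ to have minimum $0$, and discard the actions costing more than $1$, which are dominated. Below, $C$ denotes a universal constant that may change between occurrences.

We use the following covering bound \cite{ABCH}, \cite[Theorem 12.8]{AB}. If $1\le d_\gamma\le m$, the restriction of $\{v(a,\cdot)\}_{a\in A}$ to any $m$ outcomes has an $\ell_\infty$-cover of radius $4\gamma$ and size at most $\exp(Cd_\gamma\ln^2(em/\gamma))$. When $m<d_\gamma$ a grid gives the same bound, and when $d_\gamma=0$ one point suffices. This yields:

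\begin{lemma}\label{lem:cover}
There is a universal $C_0\ge1$ with the following property. Given at most $4/\alpha$ outcomes and $\gamma\ge\sqrt\alpha/2$, the set $A$ can be partitioned into at most $\exp(C_0\ell^2d_\gamma)$ cells, so that within a cell the values of $v$ at each of these outcomes differ by at most $8\gamma$.
\end{lemma}

We call this a \emph{$\gamma$-partition}, and fix one for each set of outcomes and each $\gamma$.

\subsection{Harm: lower bound}

Fix $\gamma$ with $d=d_\gamma\ge1$, and let $y_1,\dots,y_d$ be $\gamma$-shattered. Create $r=\lceil1/(\alpha d)\rceil$ slots for each $i\le d$, and give each slot an independent uniform sign. A slot of type $i$ holds $y_i$ if its sign is positive, and $y_0$ otherwise. Let $q$ be the empirical distribution of the slots, and let $y$ be the content of a uniformly random slot. Then $q$ is calibrated.

Let $p$ be the empirical distribution after the sign of that slot is resampled. Then $\TV(p,q)\le1/(rd)\le\alpha$, and $p$ is independent of $y$. Let $\mu$ be the law of $y$, and set $c(a)=v(a,\mu)$. Every rule earns $0$.

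Let $Z_i$ be the sum of the signs of type $i$. Shattering, together with $\E Z_i=0$ and Khintchine's inequality $\E|Z_i|\ge\sqrt{r/2}$, gives
\[
\E V(q)=\frac1{2rd}\,\E\max_a\sum_iZ_i\,v(a,y_i)\ge\frac{\gamma}{2\sqrt{2r}}\ge\frac\gamma4\min\{1,\sqrt{\alpha d}\}.
\]
Maximize over $\gamma$ and apply Lemma~\ref{lem:equiv}.

\subsection{Regret: lower bound}

Let $\delta=R(\alpha)$, $D=\delta^2/\alpha$ and $K=8C_0\ell^2$.

\textbf{Part 1: isolating a scale.} Some $\gamma\ge\delta$ has $\gamma d_\gamma\ge D$. Keep multiplying $\gamma$ by $K$ while this inequality remains true. We reach $\gamma\ge\delta$ with
\[
d_\gamma\ge D/\gamma,\qquad d_{K\gamma}<D/(K\gamma).
\]
If $D<100$, then $H(\alpha)\ge\delta/20$. If $\gamma>1/(128K)$, then $H(\alpha)\ge\delta/\sqrt{128K}$. In either case the lower bound for harm suffices. So assume $D\ge100$ and $\Gamma:=8K\gamma\le1/16$.

Take $d=\lceil D/\gamma\rceil$ outcomes that are $\gamma$-shattered, and an outcome $y^*$ at which $v$ takes both values $0$ and $1$. A $K\gamma$-partition for these outcomes has fewer than $e^{d/8}$ cells. So some cell $B$ contains witnesses for more than
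\[
2^de^{-d/8}\ge\sum_{i\le d/4}\binom di
\]
sign patterns, where the inequality is Hoeffding's. By the Sauer--Shelah lemma, these patterns realize all signs on some set of more than $d/4$ coordinates. Hence the actions in $B$ $\gamma$-shatter outcomes $y_1,\dots,y_{2k}$, with levels $\theta_i$, where $k\ge d/12$. In particular $\gamma k\ge D/12\ge8$, and $|v(a,y_i)-\theta_i|\le\Gamma$ for all $a\in B$.

Fix $b\in B$, and choose $a^*$ with $|v(a^*,y^*)-v(b,y^*)|\ge1/2$. Then $a^*\notin B$. Order the outcomes so that $v(a^*,y_i)-\theta_i$ is monotone in $i$, and put
\[
f_j(a)=\big(v(a,y_{2j-1})-\theta_{2j-1}\big)-\big(v(a,y_{2j})-\theta_{2j}\big),\qquad j\le k.
\]
We have $|f_j|\le2$ on $A$ and $|f_j|\le2\Gamma$ on $B$. By the ordering, $\sum_j|f_j(a^*)|\le2$.

\textbf{Part 2: an accurate rule is sensitive.} Let
\[
\mu=\frac14e_{y_0}+\frac14e_{y^*}+\frac1{4k}\sum_{i\le2k}e_{y_i},\qquad
c(a)=v(a,\mu)+\mathbf 1[a\notin B\cup\{a^*\}].
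\]
Set $\tau=\delta/(1000K)$ and $\rho=\tau/(\gamma k)$, so that $\rho k\le1/4$ and $2\rho\le\tau/4$. For $s\in\{\pm1\}^k$, define the distribution
\[
q_s=\mu+\rho\sum_js_j(e_{y_{2j-1}}-e_{y_{2j}}).
\]
For a number $\kappa_s$ that does not depend on $a$,
\begin{equation}\label{eq:us}
u_c(a,q_s)=\kappa_s+\rho\sum_js_jf_j(a)-\mathbf 1[a\notin B\cup\{a^*\}].
\end{equation}
Shattering gives $V(q_s)\ge\kappa_s+2\tau$, whereas every action outside $B$ earns at most $\kappa_s+\tau/4$.

Suppose that a rule $\pi$ has worst-case regret at most $\tau/2$. Applying this to the perfectly calibrated constant predictor $q_s$ gives
\[
\sum_js_jF_j(s)\ge\tau/\rho=\gamma k,\qquad\text{where }F_j(s)=\E_{a\sim\pi(q_s)}\big[f_j(a)\mathbf 1[a\in B]\big].
\]
Average over $s$ and $j$. We find $j$ and two sign vectors, differing only in coordinate $j$, at which $F_j$ differs by at least $2\gamma$. Call the corresponding distributions $q$ and $q'$, and let $P=\pi(q)$ and $P'=\pi(q')$. Then
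\begin{equation}\label{eq:sens}
\TV(q,q')=2\rho,\qquad\sum_{a\in B}|P'(a)-P(a)|\ge\frac{2\gamma}{2\Gamma}=\frac1{8K}.
\end{equation}

\textbf{Part 3: sensitivity creates regret.} The function $u_c(a^*,\cdot)-u_c(b,\cdot)$ differs by at least $1/2$ between $y^*$ and $y_0$. So it has absolute value at least $1/4$ at some $z\in\{y_0,y^*\}$. On $B$, the values $u_c(\cdot,z)$ differ by at most $2\Gamma\le1/8$. Hence there is a sign $\omega$ with
\[
\omega\big(u_c(a^*,z)-u_c(a,z)\big)\ge1/8\qquad\text{for all }a\in B.
\]
Let $B'=\{a\in B:\omega(P'(a)-P(a))>0\}$. By \eqref{eq:sens}, after exchanging $q$ and $q'$ if necessary, $\omega(P'(B')-P(B'))\ge1/(16K)$.

Draw $y\sim q$. Report $q'$ on a sub-event of $\{y=z\}$ of probability $\nu=10K\delta$, and report $q$ otherwise. This is possible because $\nu\le10/128<1/4\le q(z)$. The expected distance to the calibrated constant $q$ is $2\rho\nu=\delta^2/(50\gamma k)\le\alpha$. The action and the outcome have joint law
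\[
\Pr[a,y]=P(a)q(y)+\nu\,\big(P'(a)-P(a)\big)\mathbf 1[y=z].
\]
Consider replacing every action in $B'$ by $a^*$. On the first term, this loses at most $2\Gamma\rho k+2\rho\le17K\tau$, by \eqref{eq:us}. On the second, it gains at least $\nu/(128K)$. The regret is therefore at least
\[
\frac{10\delta}{128}-\frac{17\delta}{1000}>\frac\tau2,
\]
a contradiction. Thus $\Reg(\alpha;u_c)\ge\delta/(2000K)$.

\subsection{Regret: upper bound}

\begin{lemma}\label{lem:stable}
Suppose that the utilities of any two actions differ by at most $M$ at each outcome. Suppose also that, for all $p,q$, we have $\E_{a\sim\pi(q)}u(a,q)\ge V(q)-b$ and $\TV(\pi(p),\pi(q))\le L\,\TV(p,q)$. Then the worst-case regret of $\pi$ is at most $b+2ML\alpha$.
\end{lemma}

\begin{proof}
If the action is drawn from $\pi(q)$, calibration shows that each $\phi$ gains $\E[u(\phi(a),q)-u(a,q)]\le b$. Drawing it from $\pi(p)$ changes the law of $(a,y)$ by at most $L\alpha$ in total variation, and the gain takes values in $[-M,M]$.
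\end{proof}

Let $\delta=R(\alpha)$, $D=\delta^2/\alpha\ge1/2$ and $m=\lceil\delta/\alpha\rceil\le2\delta/\alpha$. Let $\gamma_j=2^{-j}$, and choose $J\le C\ell$ with $\delta<\gamma_J\le2\delta$. By the definition of $R$, we have $d_{\gamma_j}\le D/\gamma_j$ for $j\le J$.

\textbf{Part 1: a small sample controls large differences.} Draw $T\sim p^m$. Let $Z_j$ be the maximum of
\[
\Pr_{y\sim p}\big[|v(a,y)-v(b,y)|>40\gamma_j\big]
\]
over all pairs $a,b$ whose payoffs differ by at most $8\gamma_j$ on $T$. We claim that $\E Z_j\le C\ell^2\delta/\gamma_j$.

We use the standard double-sampling argument. Fix $z\ge8/m$, and draw an independent $T'\sim p^m$. Suppose $Z_j>z$. By Chebyshev's inequality, with probability at least $1/2$ the maximizing pair differs by more than $40\gamma_j$ on at least $zm/2$ positions of $T'$. Take the $\gamma_j$-partition of the pooled sample, with $N$ cells, and fix one representative per cell. The positions where the representatives of $a$ and $b$ differ by more than $24\gamma_j$ then number at least $zm/2$, and all lie in $T'$.

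Now condition on the pooled sample, and exchange the $i$th entries of $T$ and $T'$ at random, independently for each $i$. For a fixed pair of representatives, the last event has probability at most $2^{-zm/2}$. So $\Pr[Z_j>z]\le2N^22^{-zm/2}$. Integrating gives $\E Z_j\le C(1+\ln N)/m$, which proves the claim.

Put $Z=\sum_{j\le J}40\gamma_jZ_j$, so that $\E Z\le C\ell^3\delta$. If $a$ and $b$ differ by at most $8\gamma_j$ on $T$, integrating their tail over dyadic intervals gives
\begin{equation}\label{eq:tail}
\E_{y\sim p}\big(|v(a,y)-v(b,y)|-40\gamma_j\big)_+\le Z.
\end{equation}

\textbf{Part 2: the rule.} Given $p$, draw $T\sim p^m$. Let $\mathcal P_j$ be the $\gamma_j$-partition for $T$, and set $B_0=A$. For $j=1,\dots,J$, let $b$ be the first action of $B_{j-1}$ in a fixed order. Give each nonempty intersection $B$ of $B_{j-1}$ with a cell of $\mathcal P_j$ the score
\[
S_p(B)=\max_{a\in B}\Big\{\E_{y\sim p}\big[v(a,y)-v(b,y)\big]_{40\gamma_{j-1}}-c(a)\Big\},
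\]
where $[\cdot]_r$ denotes truncation to $[-r,r]$. Choose $B_j=B$ with probability proportional to $\exp(\eta_jS_p(B))$, where $\eta_j=\delta^{-1}\ln|\mathcal P_j|$. Finally, take the first cheapest action in $B_J$.

\textbf{Part 3: accuracy and stability.} By \eqref{eq:tail}, $S_p(B)+v(b,p)$ is within $Z$ of $\max_{a\in B}u_c(a,p)$. Exponential weights lose at most $\delta$ in expected score. So, given $T$, each step lowers the best available utility by at most $\delta+2Z$ in expectation. By \eqref{eq:tail} again, the final choice loses at most $40\gamma_J+Z$. The total expected loss is at most $C\ell^4\delta$.

Now compare runs on $p$ and $q$. Their samples can be coupled to agree except with probability $m\,\TV(p,q)$. Given the same $T$ and $B_{j-1}$, the scores differ by at most $160\gamma_j\TV(p,q)$. Perturbing each exponent by at most $x$ changes an exponential-weights distribution by at most $x$ in total variation. So the two choices at step $j$ can be coupled to agree except with probability
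\[
160\gamma_j\eta_j\,\TV(p,q)\le C\ell^2(\delta/\alpha)\,\TV(p,q).
\]
Lemma~\ref{lem:stable} applies with $M=2$ and $L=C\ell^3\delta/\alpha$, and gives regret at most $C\ell^4\delta$.

\subsection{Harm: upper bound}

Now let $\delta=H(\alpha)$, $n=\lceil1/\alpha\rceil$ and $\lambda=\delta\ell^{3/2}$. Let $\Lambda$ be the power of two in $[1/\delta,2/\delta)$. We have $n\delta^2\ge1/4$, and $d_\gamma\le n\delta^2/\gamma^2$ for all $\gamma>\delta$.

\textbf{Part 1: a double-or-nothing game.} A \emph{token} $(f,w)$ consists of a function $f:A\to[-1,1]$ and a weight $w\in\{1,2,4,\dots,\Lambda\}$. A \emph{position} $X$ is a finite multiset of tokens. At each turn a single player does one of the following.
\begin{itemize}
\item Pick a token of weight $w<\Lambda$, pay $\lambda w^2$, and flip a fair coin that either doubles its weight or removes it.
\item Stop, choose an action $a$, and receive $\sum_{(f,w)\in X}wf(a)$.
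\end{itemize}
The game is finite. Let $\Phi(X)$ be the optimal expected net payoff.

\begin{lemma}\label{lem:second}
For $w<\Lambda$,
\[
0\le\Phi(X+(f,2w))-2\Phi(X+(f,w))+\Phi(X)\le2\lambda w^2.
\]
\end{lemma}

\begin{proof}
The upper bound holds because the player may flip $(f,w)$ at once. For the lower bound, toss that token's coin in advance and for free, which produces $X+(f,2w)$ or $X$ with equal probability. Then simulate optimal play from $X+(f,w)$, revealing the coin to the simulation only when it asks to flip this token. If it asks, the two plays coincide afterwards and one fee is saved. If it never asks, its final action is independent of the coin, and the token has expected weight $w$. In both cases the expected payoff is at least that of the simulation.
\end{proof}

\begin{lemma}\label{lem:mixed}
Let $\zeta=\frac32\lambda\log_2\Lambda+2/\Lambda$. For all $X,f,f'$,
\[
\big|\Phi(X+(f,1)+(f',1))-\Phi(X+(f,1))-\Phi(X+(f',1))+\Phi(X)\big|\le\zeta.
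\]
\end{lemma}

\begin{proof}
Let $G(w,w')$ be the same mixed difference with weights $w$ and $w'$. The quantity $G(2w,w')-2G(w,w')$ is the difference of two expressions from Lemma~\ref{lem:second}, so its absolute value is at most $2\lambda w^2$. The analogous bound holds in the second argument. Therefore
\[
|G(2w,2w)-4G(w,w)|\le|G(2w,2w)-2G(w,2w)|+2|G(w,2w)-2G(w,w)|\le6\lambda w^2.
\]
Thus $G(w,w)/w^2$ changes by at most $3\lambda/2$ when $w$ doubles. A token of weight $\Lambda$ cannot be flipped, so adding it changes $\Phi$ by at most $\Lambda$. Hence $|G(\Lambda,\Lambda)|\le2\Lambda$. Sum over the $\log_2\Lambda$ doublings.
\end{proof}

\textbf{Part 2: the rule.} For an outcome $y$, let $y^+$ and $y^-$ be the tokens $(u_c(\cdot,y),1)$ and $(-u_c(\cdot,y),1)$. Given $p$, choose $I$ uniformly from $\{0,\dots,n-1\}$. Form a position $X_p$ with $n$ positive and $I$ negative tokens, whose outcomes are drawn independently from $p$. Play optimally from $X_p$, and take the final action. Call this rule $\pi$, and define
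\[
g(p,y)=\E\big[\Phi(X_p)-\Phi(X_p+y^-)\big].
\]
One way to play from $X_p+y^-$ is to ignore the extra token and play optimally from $X_p$. This shows that
\begin{equation}\label{eq:g1}
\E_{a\sim\pi(p)}u_c(a,y)\ge g(p,y)\qquad\text{for all }p,y.
\end{equation}
Couple $X_p$ and $X_q$ so that they differ in at most $2n\,\TV(p,q)$ tokens in expectation. A replacement is one removal and one insertion, so Lemma~\ref{lem:mixed} gives
\begin{equation}\label{eq:g2}
|g(p,y)-g(q,y)|\le4n\zeta\,\TV(p,q).
\end{equation}
Let $\varphi_i(q)$ be the expectation of $\Phi$ with $n$ positive and $i$ negative tokens drawn from $q$. Stopping at once shows $\varphi_0(q)\ge nV(q)$. Averaging over $I$ telescopes:
\begin{equation}\label{eq:g3}
\E_{y\sim q}\,g(q,y)=\frac{\varphi_0(q)-\varphi_n(q)}n\ge V(q)-\frac{\varphi_n(q)}n.
\end{equation}
By \eqref{eq:g1}--\eqref{eq:g3} and the calibration of $q$, the worst-case shortfall is at most
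\begin{equation}\label{eq:short}
\max_q\varphi_n(q)/n+4n\zeta\alpha.
\end{equation}

\textbf{Part 3: the value of the game.} Fix outcomes $y_1,\dots,y_N$ with $N\le2n$. Consider a vector $\xi\in\mathbb R^N$ built from $0$ in a bounded number of steps. Each step picks a coordinate and an amount $w$ based on the past, and adds $\pm w$ to that coordinate with a fair sign. Let $Q$ be the sum of the squared amounts. We claim that
\begin{equation}\label{eq:chain}
\E\max_a\sum_i\xi_i\,u_c(a,y_i)\le C\ell^2\delta\sqrt{n\,\E Q}+16\delta\,\E\|\xi\|_1.
\end{equation}

If $\|h\|_\infty\le r$, then $\E\exp(\eta\langle h,\xi\rangle-\eta^2r^2Q/2)\le1$ for every $\eta>0$. For a finite set $\mathcal F$ of such vectors, Jensen's inequality and the best choice of $\eta$ give
\[
\E\max_{h\in\mathcal F}\langle h,\xi\rangle\le r\sqrt{2\ln|\mathcal F|\,\E Q}.
\]
Take $\gamma_j$-partitions for $\gamma_j=2^{-j}$, $0\le j\le J$, where $\delta<\gamma_J\le2\delta$. Fix one representative per cell, and let $v_j(a)\in\mathbb R^N$ be the payoff vector of the representative of $a$ at level $j$.

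Level $0$ has one cell and contributes $0$ in expectation. The increments $v_j(a)-v_{j-1}(a)$ have sup-norm at most $24\gamma_j$, and there are at most $\exp(2C_0\ell^2n\delta^2/\gamma_j^2)$ of them. So each of the $J\le C\ell$ further levels contributes at most $C\ell\delta\sqrt{n\,\E Q}$. The remainder after level $J$ has sup-norm at most $16\delta$. The costs contribute at most $\E|\sum_i\xi_i|\le\sqrt{\E Q}\le2\delta\sqrt{n\,\E Q}$. This proves \eqref{eq:chain}.

Consider optimal play from $n$ positive and $n$ negative tokens drawn from $q$. Let $s_i$ be the sign of token $i$, and let $w_i$ be its final weight, with $w_i=0$ if it was removed. Put $\xi_i=s_i(w_i-1)$. Then
\[
\varphi_n(q)\le\E\max_a\sum_is_i\,u_c(a,y_i)+\E\Big[\max_a\sum_i\xi_i\,u_c(a,y_i)-\lambda Q\Big].
\]
By symmetrization, the first term is at most twice the expected maximum of a sum of $n$ terms with independent fair signs. By \eqref{eq:chain}, it is at most $C\ell^2n\delta$.

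For the second term, condition on the outcomes. Each $w_i$ is nonnegative with mean $1$, so $\E\|\xi\|_1\le4n$. By \eqref{eq:chain}, the second term is at most
\[
64n\delta+\sup_{x\ge0}\big(C\ell^2\delta\sqrt{nx}-\lambda x\big)\le64n\delta+C\ell^4n\delta^2/\lambda.
\]
Thus $\varphi_n(q)/n\le C\ell^{5/2}\delta$. Also $n\alpha\le2$ and $\zeta\le C\ell^{5/2}\delta$. So \eqref{eq:short} is at most $C\ell^{5/2}\delta$, and Lemma~\ref{lem:equiv} completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition \ref{prop:learn}}\label{app:learn}

For the upper bound, draw $m$ samples from $p$ and run a minimax learner. Lemma~\ref{lem:stable} applies with $b=\varepsilon(m)$, $L=m$ and $M=1$.

For the lower bound, fix a rule $\pi$ and a distribution $\mu$. Let $q$ be the empirical distribution of $n$ samples from $\mu$, and let $y$ be a uniformly chosen one of them. Obtain $p$ by replacing that sample with a fresh draw. This triple is $(1/n)$-miscalibrated. Moreover, $p$ is the empirical distribution of $n$ samples that are independent of $y$, and $\E V(q)\ge V(\mu)$. So the shortfall is at least the error on $\mu$ of the learner that applies $\pi$ to its empirical distribution. Take the supremum over $\mu$ and apply Lemma~\ref{lem:equiv}. \qed

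\end{document}
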